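# The Price of Learning the Filter: Optimal Rates for Private Federated Fine-Tuning without Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace filters can reduce the noise in differentially private training, but a useful subspace is usually taken from public data. We determine how much can be gained when the filter must be learned from private data and the server is not trusted. We study convex fine-tuning in arbitrary dimension, with light-tailed features whose second-moment eigenvalues decay as $j^{-2s}$, $s>1/2$, and whose eigenvectors are unknown. Suppose that $N$ clients each hold a fixed number $n$ of records, and put $m=\epsilon n\sqrt N$. Up to logarithms, the minimax excess risk is $m^{-\gamma(s)}$, where

$$\gamma(s)=\min\Big\{1,\ \frac{s(4s+2)}{6s+1}\Big\}.$$

The rate is attained by learning a soft filter inside a random subspace. It is polynomially better than filtering after isotropic noise has been added. Public knowledge of the feature covariance gives a further polynomial gain exactly when $s<(1+\sqrt2)/2$. The lower bound covers fully interactive protocols with stateful clients. It shows that a low-rank nuisance which has not yet been learned obstructs estimation as much as isotropic noise of the same energy.

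## Introduction

In differentially private federated learning, clients clip their gradients and add noise before communicating. The noise fills every direction, while fine-tuning gradients tend to concentrate in a few (Li et al., 2022). Several methods exploit this using a subspace or preconditioner estimated from public data (Zhou et al., 2021; Kairouz et al., 2021). LSSCA (Anonymous, 2027) avoids public data by filtering noisy updates through a fixed random subspace. Its authors note that this subspace need not align with the gradients, and their analysis excludes learning it.

**Motivation: A Filter Has a Privacy Cost.** Learning the geometry uses the same budget as training. An analysis of one filter cannot tell us whether the expense pays off, or whether some other protocol avoids it. We therefore ask:

*How much of the benefit of a known gradient geometry can a federation obtain without public data or a trusted server?*

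**Our Idea: Learn the Filter inside a Random Subspace.** Restricting the model to $p$ random directions costs approximation error $p^{-s}$. Within them, the clients can learn the leading $k$ directions once $m^2\gtrsim pk^2$. Shrinking those directions *before* clipping leaves gradient energy $k^{1-2s}$. Ignoring logarithms, the risk is

$$p^{-s}+\frac{\sqrt{p\,k^{1-2s}}}{m}+\frac1m,\qquad\text{subject to } pk^2\le m^2. \tag{1}$$

Optimizing (1) gives $\gamma(s)$.

The main difficulty is to show that no protocol does better. For each fixed geometry there is a protocol, tailored to it, that extracts much more information. Bounds on the Fisher information of a single message therefore cannot suffice. We prove instead that the score of a message is, on average, nearly a function of public information. A protocol can exploit a low-variance direction only after it has identified that direction.

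**Our Contributions.**

- **A learned filter.** We give a polynomial-time algorithm with excess risk $\widetilde O(m^{-\gamma(s)}+(nN)^{-1/2})$, for every $n$, every dimension, and heterogeneous clients (Theorem 2).
- **A matching lower bound.** For fixed $n$, no interactive private protocol improves the exponent (Theorems 3 and 4).
- **Two separations.** Methods that post-process isotropically privatized gradients, including LSSCA, cannot exceed the exponent $2s/(2s+1)$. A known covariance permits the exponent $\min\{1,s\}$ (Propositions 1 and 2).

## Related Work

Unconstrained private gradient descent has dimension-free guarantees for generalized linear models (Song et al., 2021). When gradient norms outside a $j$-dimensional subspace decay as $j^{-s}$, Li et al. (2022) obtain the exponent $2s/(2s+1)$ with a trusted curator. Arora et al. (2022) use random projections for private generalized linear models. Kairouz et al. (2021) and Asi et al. (2021) show the benefit of information about the gradient geometry. Private preconditioning in federated learning is studied by Nair et al. (2026) and Koskela et al. (2026).

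For central mean estimation, Dagan et al. (2024) show that noise shaped by $\Sigma^{1/2}$ is nearly optimal when the covariance $\Sigma$ is known. Gaucher et al. (2026) prove that an unknown covariance forces dimension dependence. Local and federated lower bounds bound the information in each client's messages (Duchi et al., 2018; Barnes et al., 2020; Auddy et al., 2026).

Our filter-learning stage is a ridge version of the recursive preconditioning of Kamath et al. (2019). Our reduction from interactive protocols adapts the purification of Bun et al. (2018) and the rejection sampling of Joseph et al. (2019). The lower bound also uses the relative de Bruijn identity (Verdú, 2010), the elliptical potential argument (Lai and Wei, 1982), and the van Trees identity (Gill and Levit, 1995). Lemma 5 follows the pattern of the information-ratio bound of Russo and Van Roy (2016).

**Summary and Gap.** These works show that geometry helps when it is known, and that not knowing it is costly for central mean estimation. To our knowledge, they do not determine the optimal learning rate when the geometry must itself be learned through private messages.

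## A Framework for Learned Subspace Filtering

Client $i$ holds $n$ records drawn from $\mathcal D_i$, and all records are independent. With $\mathcal D=N^{-1}\sum_i\mathcal D_i$, we minimize

$$f(x)=\mathbb E_{z\sim\mathcal D}\,\ell(x;z),\qquad \ell(x;z)=\varphi_z(J_zx),\qquad x\in\mathbb R^d. \tag{2}$$

The record $z$ determines a matrix $J_z$ and a function $\varphi_z$. This covers linear probing and linearized networks, where $J_z$ is the Jacobian at the pretrained model. Write $\Sigma=\mathbb E J_z^\top J_z$, and let $\nabla\ell$ denote a subgradient. Throughout, $\epsilon\le1$, $\delta\le1/2$ and $m=\epsilon n\sqrt N\ge1$.

### Subspace Filtering

**Random subspace.** Let $G\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries. We train over $x=G^\top w$ and write

$$\Gamma_z=GJ_z^\top J_zG^\top,\qquad \Sigma_G=G\Sigma G^\top.$$

**Soft filter.** A client multiplies each gradient by $A^{1/2}$ before clipping, and the server multiplies the noisy average by $A^{-1/2}$. The resulting noise energy is proportional to $\operatorname{tr}(A\Sigma_G)\operatorname{tr}(A^{-1})$. Given a private estimate $H$ of $\Sigma_G+\lambda I$, we take

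$$A=H^{-1/2}+\sqrt{p\lambda/k}\;H^{-1}. \tag{3}$$

### Our Algorithm

Let $C_1$ and then $C_0$ be large constants, depending only on the parameters $s,\kappa$ of Assumptions 2 and 3. Set

$$L=C_0\log(nN/\delta),\quad \rho=\epsilon^2/L,\quad p=\big\lceil m^{\frac{4s+2}{6s+1}}\big\rceil,\quad k=\Big\lfloor\frac{m}{L^3\sqrt p}\Big\rfloor,\quad\lambda=k^{-2s},$$

$$\Theta=\sum_{j\le k}j^{-s}+\sqrt{pk\lambda},\quad j_*=\lceil\log_2(C_1/\lambda)\rceil,\quad t_j=2^{j_*-j}\lambda,\quad R=\lceil m^2\rceil.$$

In the operation $\mathrm{Avg}(u;C,\rho')$, each client clips $u(z)$ to Euclidean or Frobenius norm $C$ and averages over its records. It adds $\mathcal N(0,2C^2I/(\rho'n^2))$ and sends the result. The server averages the $N$ messages.

> **Algorithm 1: Learned filtering in a random subspace**
>
> 1. If $k=0$, output $0$. Otherwise broadcast $G$ and set $H_0=t_0I$.
> 2. For $j=0,\dots,j_*-1$, compute
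> $$Y=\mathrm{Avg}\big(H_j^{-1/2}\Gamma_zH_j^{-1/2};\,C_1Lk,\,\tfrac{\rho}{2j_*}\big),\qquad H_{j+1}=H_j^{1/2}\tfrac{Y+Y^\top}{2}H_j^{1/2}+t_{j+1}I.$$
> Output $0$ if $H_{j+1}$ is not positive definite.
> 3. Define $A$ by (3) with $H=H_{j_*}$, and set $w^0=0$.
> 4. For $t=0,\dots,R-1$, compute
> $$\widehat g^t=A^{-1/2}\,\mathrm{Avg}\big(A^{1/2}G\nabla\ell(G^\top w^t;z);\,\sqrt{C_1L\Theta},\,\tfrac{\rho}{2R}\big).$$
> Let $w^{t+1}$ be the projection of $w^t-\widehat g^t/(L\Theta\sqrt R)$ onto $\{\|w\|\le4\}$.
> 5. Output $\widehat x=G^\top\big(R^{-1}\sum_{t<R}w^t\big)$.

## Differential Privacy Bounds

**Definition 1 (Private protocol).** *At each of $T$ steps, the server chooses a client using public coins and earlier messages. The client replies using this history, its records and its own private coins. The protocol is $(\epsilon,\delta)$-private if the complete transcript is $(\epsilon,\delta)$-differentially private under replacement of one record.*

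Clients may speak repeatedly, take local steps and keep hidden state.

**Theorem 1 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-private on all inputs. Its Rényi divergence of order $\alpha$ between neighboring datasets is at most $\alpha\rho$.*

*Proof.* A call to $\mathrm{Avg}$ has sensitivity $2C/n$ and Rényi cost $\alpha\rho'$. The budgets $\rho'$ sum to $\rho$. Composition and conversion (Mironov, 2017) give the parameter $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$. ∎

## Convergence Analysis

**Assumption 1 (Convexity).** *Each $\varphi_z$ is convex and $1$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le1$.*

**Assumption 2 (Spectral decay).** *The eigenvalues of $\Sigma$ satisfy $\lambda_j(\Sigma)\le j^{-2s}$, where $s>1/2$.*

**Assumption 3 (Light tails).** *For a constant $\kappa\ge2$, all $v$ and all $q\ge2$, we have $(\mathbb E\|J_zv\|^q)^{1/q}\le\kappa\sqrt{q\,v^\top\Sigma v}$.*

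Assumptions 2 and 3 concern only the pooled distribution. Write $\mathcal E(x)=f(x)-f(x^*)$.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, in every dimension, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\widehat x)\le CL^{C}\big(m^{-\gamma(s)}+(nN)^{-1/2}\big),\qquad C=C(s,\kappa).$$

**Proposition 1 (Known covariance).** *If $\Sigma$ is public, a private protocol attains the same bound with $\gamma(s)$ replaced by $\min\{1,s\}$.*

## Lower Bounds

**Theorem 3 (Optimality).** *Fix $n$ and $s>1/2$. There are $c,C>0$ with the following property. For every $(\epsilon,\delta)$-private protocol with $T$ messages and $\delta\le c\epsilon^2/(NT)$, some instance satisfying Assumptions 1–3, in a suitable dimension and with identically distributed clients, has*

$$\mathbb E\,\mathcal E(\widehat x)\ge\frac{c\,m^{-\gamma(s)}}{\log^C(2NT)}.$$

*The bound with exponent $1$ holds even if the distribution of $J_z$ is public.*

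The proof rests on the following *hidden-mean model*. Let $k\le p\le k^2$. Let $U\in\mathbb R^{p\times k}$ have independent $\mathcal N(0,k/p)$ entries, conditioned on $\|U\|\le3\sqrt k$. Independently, let $\mu\sim\mathcal N(0,I_p/p)$. Given $\theta=(U,\mu)$, the records are independent with law

$$X\sim\mathcal N(\mu,\Omega),\qquad\Omega=I+UU^\top. \tag{4}$$

**Theorem 4 (An unlearned subspace hides the mean).** *Fix $n$. There are $c,k_0>0$ such that the following holds with $\Lambda=\log(Tk)$. Suppose that*

$$k\ge\max\{k_0,\Lambda^4\},\qquad m^2\le pk^2/\Lambda^6,\qquad \delta\le c\epsilon^2/(NT).$$

*Then any unit vector $\widehat u$ output by an $(\epsilon,\delta)$-private protocol with $T$ messages satisfies $\mathbb E\big\|\widehat u-\mu/\|\mu\|\big\|^2\ge c$.*

Since $\operatorname{tr}\Omega\approx k^2$, the budget $pk^2$ is what the isotropic Gaussian mechanism needs. If $U$ were known and $k\ll p$, projecting it out would reduce the budget to about $p^2$.

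**Proposition 2 (Filtering after the noise).** *Suppose that a method accesses the records only through $Q$ adaptive queries*

$$\frac1b\sum_{z\in\text{batch}}\mathrm{clip}_C\big(\nabla\ell(x;z)\big)+\mathcal N\Big(0,\frac{\sigma^2C^2}{b^2}I\Big),$$

*where batches have size $b$ and $Qb^2/\sigma^2\le m^2$. Then some instance satisfying Assumptions 1–3 has $\mathbb E\,\mathcal E(\widehat x)\ge c_s\,m^{-2s/(2s+1)}$.*

The condition is the usual calibration $\sigma^2\ge(b/n)^2(Q/N)/\epsilon^2$ against the server. The proposition covers DP-FedAvg, DP-SCAFFOLD (Noble et al., 2022), and LSSCA with any data-independent subspace and attenuation.

**Effect of public data.** Fix $n$, let $N$ be large, take $\delta=N^{-6}$, and allow $N^3$ messages. Since $(nN)^{-1/2}\le\sqrt n/m$, Theorems 2 and 3 show that the minimax risk is $\widetilde\Theta(m^{-\gamma(s)})$. Moreover, $\gamma(s)<\min\{1,s\}$ exactly when $s<(1+\sqrt2)/2$. Thus public features stop giving a polynomial advantage once the eigenvalues decay as fast as $j^{-(1+\sqrt2)}$.

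| Method | Exponent of $1/m$ | $s=3/4$ | $s=1$ | $s=3/2$ |
|---|---|---|---|---|
| Filter after isotropic noise (at best) | $2s/(2s+1)$ | $3/5$ | $2/3$ | $3/4$ |
| **Optimal without public data** | $\gamma(s)$ | $15/22$ | $6/7$ | $1$ |
| Known covariance (attained) | $\min\{1,s\}$ | $3/4$ | $1$ | $1$ |

## Conclusion

A random subspace makes the gradient geometry cheaper to learn, and a filter learned inside it attains the optimal rate. For slowly decaying spectra, every private protocol still pays a polynomial price for the absence of public data.

## Appendix A: Convergence of Algorithm 1

### Assumptions and Notation

The symbol $\lesssim$ hides constants depending on $s$ and $\kappa$. Subtracting a constant from each loss, we may assume that $\varphi_z(0)=0$. Assumption 1 gives

$$\mathcal E(x)\le\|x-x^*\|_\Sigma,\qquad \nabla\ell\,\nabla\ell^\top\preceq J_z^\top J_z, \tag{5}$$

where $\|v\|_M^2=v^\top Mv$. If $k=0$, then $m\lesssim L^6$, and Theorem 2 follows from $\mathcal E(0)\le1$. We therefore assume $k\ge1$. Then $k\le p$, $j_*\le L$ and $nN\ge m\ge L^3k$.

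Let $\widehat\Sigma$ be the average of $\Gamma_z$ over all records. We use the standard fact that the singular values of a standard Gaussian $p\times r$ matrix, $r\le p$, lie within $\sqrt r+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

### Auxiliary Lemmas

**Lemma 1 (Random subspace).** *There is an event $\mathcal A$, depending only on $G$ and of probability $1-O(m^{-2})$, on which $\lambda_j(\Sigma_G)\lesssim j^{-2s}$ for all $j$. There is also a vector $w^\circ=w^\circ(G)$ with $\|w^\circ\|\le4$ and $\mathbb E[\mathcal E(G^\top w^\circ)\mathbf 1_{\mathcal A}]\lesssim p^{-s}$.*

*Proof.* Let $u_j$ be the eigenvectors of $\Sigma$. Removing a matrix of rank $l$ gives

$$\sum_{j>l}\lambda_j(\Sigma_G)\le\sum_{j>l}\lambda_j(\Sigma)\|Gu_j\|^2.$$

Each $\|Gu_j\|^2$ has law $\chi_p^2/p$. By Jensen's inequality and a Chernoff bound, the right side exceeds twice its mean with probability at most $(2/e)^{p/2}$. Take a union bound over $l\le p$. Choosing $l=\lfloor j/2\rfloor$ then proves the eigenvalue bound.

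In the eigenbasis, split $G=[G_1,G_2]$ and $x^*=(x_1,x_2)$ after $r=\min\{d,\lfloor p/4\rfloor\}$ coordinates. Include in $\mathcal A$ the event $\sigma_{\min}(G_1)\ge1/4$. On that event put $w^\circ=G_1(G_1^\top G_1)^{-1}x_1$, and otherwise put $w^\circ=0$.

On $\mathcal A$ we have $G_1^\top w^\circ=x_1$. Since $G_2$ is independent of $w^\circ$, the remaining coordinates contribute expected squared $\Sigma$-norm at most

$$\frac{16}p\sum_{j>r}\lambda_j(\Sigma)+\lambda_{r+1}(\Sigma)\lesssim p^{-2s}.$$

Apply (5). The failure probabilities are $O(m^{-2})$ because $p\ge m^{2/3}$. ∎

**Lemma 2 (Tails).** *Fix $G$. For a fixed matrix $M\succeq0$ and $z\sim\mathcal D$,*

$$\Pr\big[\operatorname{tr}(M\Gamma_z)>2e\kappa^2L\operatorname{tr}(M\Sigma_G)\big]\le e^{-L}.$$

*If $M$ is a function of the transcript and $z$ is a training record, the probability is at most $e\sqrt Ne^{-L/2}$.*

*Proof.* Diagonalize $M$. Minkowski's inequality and Assumption 3 bound the $L^q$ norm of $\operatorname{tr}(M\Gamma_z)$ by $2q\kappa^2\operatorname{tr}(M\Sigma_G)$. Markov's inequality with $q=L$ gives the first claim.

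For the second, run the algorithm with $z$ replaced by an independent copy. Then $M$ is independent of $z$, and the event has probability at most $Ne^{-L}$ because $\mathcal D_i\le N\mathcal D$. Theorem 1 with $\alpha=2$ and Cauchy–Schwarz bound the probability in the original run by $e^\rho(Ne^{-L})^{1/2}$. ∎

**Lemma 3 (The learned filter).** *Given $G\in\mathcal A$, with probability $1-O(m^{-2})$, Step 2 finishes and*

$$\operatorname{tr}(A^{-1})\lesssim\Theta,\qquad\operatorname{tr}(A\Gamma_z)\le C_1L\Theta\quad\text{for every training record }z.$$

*Proof.* For $t\ge\lambda$, Lemma 1 gives

$$\operatorname{tr}\big(\Sigma_G(\Sigma_G+tI)^{-1}\big)\le k+\lambda^{-1}\sum_{j>k}\lambda_j(\Sigma_G)\lesssim k. \tag{6}$$

Whiten the matrices $\Gamma_z$ by $\Sigma_G+\lambda I$ and truncate them at trace $O(Lk)$. By Lemma 2, some record is truncated with probability at most $nNe^{-L}$. By Cauchy–Schwarz, truncation changes the mean by $O(ke^{-L/2})$. Since $nN\ge L^3k$, the matrix Bernstein inequality gives

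$$\pm(\widehat\Sigma-\Sigma_G)\preceq\tfrac18(\Sigma_G+\lambda I)$$

with probability $1-O(m^{-2})$.

The averaged noise in Step 2 has entries of standard deviation at most $2C_1L^2k/m\le2C_1/(L\sqrt p)$. With probability $1-O(m^{-2})$, its operator norm is at most $1/32$ in every stage. With the same probability, no training record violates the bound of Lemma 2 for any $M\in\{H_j^{-1}\}\cup\{A\}$.

On these events we show by induction that

$$\tfrac12(\Sigma_G+t_jI)\preceq H_j\preceq2(\Sigma_G+t_jI). \tag{7}$$

This holds for $j=0$ because $t_0\ge C_1\ge\|\Sigma_G\|$. If it holds for $j$, then (6) gives $\operatorname{tr}(H_j^{-1}\Gamma_z)\le C_1Lk$, so nothing is clipped. Hence

$$\pm\big(H_{j+1}-\Sigma_G-t_{j+1}I\big)\preceq\tfrac18(\Sigma_G+\lambda I)+\tfrac1{32}H_j\preceq\tfrac14(\Sigma_G+t_{j+1}I),$$

which proves (7) for $j+1$.

By (6), (7) and operator monotonicity of the square root,

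$$\operatorname{tr}(A\Sigma_G)\lesssim\sum_j\frac{\lambda_j(\Sigma_G)}{\sqrt{\lambda_j(\Sigma_G)+\lambda}}+\sqrt{pk\lambda}\lesssim\Theta.$$

This gives the bound on $\operatorname{tr}(A\Gamma_z)$.

An eigenvalue $h_j$ of $H$ gives an eigenvalue of $A^{-1}$ at most $\min\{\sqrt{h_j},\,h_j\sqrt{k/(p\lambda)}\}$. For $j\le k$, use the first bound and $h_j\lesssim j^{-2s}$. For $j>k$, use the second and $h_j\lesssim\lambda$. Summing gives $\operatorname{tr}(A^{-1})\lesssim\Theta$. ∎

### Proof of Theorem 2

The events of Lemmas 1 and 3 are determined before Step 4. On them, (5) shows that no gradient is clipped. Thus $\widehat g^t$ is an unbiased subgradient of the empirical risk $\widehat f(w)$. Its conditional second moment is at most

$$\operatorname{tr}\widehat\Sigma+\frac{4C_1L\Theta R}{\rho n^2N}\operatorname{tr}(A^{-1})\lesssim\operatorname{tr}\widehat\Sigma+L^2\Theta^2.$$

Since $\mathbb E\operatorname{tr}\widehat\Sigma=\operatorname{tr}\Sigma\lesssim1$, the projected stochastic subgradient bound gives optimization error $O(L\Theta/m)$ relative to $w^\circ$.

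The vector-contraction inequality (Maurer, 2016) bounds the Rademacher average of $1$-Lipschitz losses by $\sqrt2$ times that of their vector arguments. With symmetrization, it gives

$$\mathbb E\sup_{\|w\|\le4}\big|f(G^\top w)-\widehat f(w)\big|\lesssim\sqrt{\operatorname{tr}\Sigma/(nN)}.$$

We always have $\mathcal E(\widehat x)\le1+4\sqrt{\operatorname{tr}\Sigma_G}$, so the failure events contribute $O(1/m)$ by Cauchy–Schwarz. Therefore

$$\mathbb E\,\mathcal E(\widehat x)\lesssim p^{-s}+L\Theta/m+(nN)^{-1/2}. \tag{8}$$

Finally, $\Theta\lesssim L(1+\sqrt{pk\lambda})$ and $\sqrt{pk\lambda}/m\le k^{-s-1/2}$. Substituting $p$ and $k$ proves the theorem. ∎

### Proof of Proposition 1

Let the rows of $G$ be the leading $p=\min\{d,\lceil m\rceil\}$ eigenvectors of $\Sigma$. Run Steps 4 and 5 with $A=\operatorname{diag}(j^s)$ and $\Theta=\sum_{j\le p}j^{-s}$. Both $\operatorname{tr}(A\Sigma_G)$ and $\operatorname{tr}(A^{-1})$ are at most $\Theta$, and the approximation error is at most $m^{-s}$. Lemma 2 and the derivation of (8) give the claim. ∎

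## Appendix B: Lower Bounds

### Assumptions and Notation

Constants may now depend on $n$. Public coins are part of the initial history. If $P,Q\in[1/K,K]$ are densities with respect to a probability measure $r$, then

$$\frac1{4K}\int(P-Q)^2\,dr\le\mathrm{KL}(P\|Q)\le K\int(P-Q)^2\,dr. \tag{9}$$

**Definition 2 (Fresh-sample protocol).** *Let $\theta$ be a random parameter that determines the law of a record. At step $t\le T$, a new batch $D_t$ of $h$ independent records is drawn. The message $M_t$ has density $q_t(\cdot\mid D_t)\in[1/K,K]$ with respect to a probability measure $r_t$. Both $q_t$ and $r_t$ may depend on the history. The budget is*

$$B=\sum_tb_t,\qquad b_t=\mathbb E\int\operatorname{Var}\big(q_t(o\mid D_t)\,\big|\,\theta,M_{<t}\big)\,r_t(do).$$

### Auxiliary Lemmas

**Lemma 4 (Reduction).** *Fix $c_1\in(0,1)$ and $\Lambda\ge\log(2T)$. Suppose that $\delta\le c\epsilon^2/(NT)$ for a small $c=c(n,c_1)$. On independent, identically distributed records, any $(\epsilon,\delta)$-private protocol with $T$ messages is within total variation $c_1+e^{-\Lambda}$, for every $\theta$, of a fresh-sample protocol with*

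$$K\lesssim1,\qquad h\lesssim\Lambda,\qquad B\lesssim m^2.$$

*The last three constants do not depend on $c_1$.*

*Proof.* **Step 1: likelihood ratios rarely leave an interval.** By group privacy, replacing a client's whole dataset is $(\epsilon',\delta')$-private, with $\epsilon'=n\epsilon$ and $\delta'=ne^n\delta$. Private coins are independent across clients. The next message therefore has a conditional law $q(\cdot\mid z)$ that depends only on the history and the speaker's dataset $z$. Fix a dummy dataset and let $r$ be its message law.

For client $i$, let $w^i(z)$ be the product of the ratios $dq/dr$ over its messages so far, with value $\infty$ on the singular part. This is the likelihood ratio between the real run $\mathbb P$ and the run $\mathbb P_0$ in which client $i$ holds the dummy. Put $\mathcal I=[e^{-2\epsilon'},e^{2\epsilon'}]$. If $E$ is the event that $w^i$ first leaves $\mathcal I$ upward, then

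$$e^{2\epsilon'}\mathbb P_0(E)\le\mathbb P(E)\le e^{\epsilon'}\mathbb P_0(E)+\delta'.$$

Downward exits are symmetric. Thus an exit has probability $O(\delta/\epsilon)$ under both laws.

**Step 2: enforce bounded ratios.** Put $\beta=c_1/(2T)$. Add a message $\bot$ that ends the protocol, and set $r'=(1-\beta)r+\beta\delta_\bot$. Let $F$ be the set of next messages that would make $w^i$ leave $\mathcal I$. Call the step *safe* if $q(F\mid z)$ and $r(F)$ are both at most $\beta\epsilon/2$.

At a safe step, the modified client uses the measure $(1-\beta)(q\mathbf 1_{F^c}+r\mathbf 1_F)$ and puts the remaining mass on $\bot$. That mass lies in $\beta[1-\epsilon/2,1+\epsilon/2]$. From its first unsafe step onward, or after sending a message in $F$, the client uses $r'$. Its cumulative ratio $\widetilde w^i$ relative to $r'$ then always lies in $[e^{-3\epsilon'},e^{3\epsilon'}]$. Each one-step density lies in $[1/K,K]$, with $K=e^{6\epsilon'}$.

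An unsafe step causes an exit with probability at least $\beta\epsilon/2$ under one of $\mathbb P,\mathbb P_0$. Before an exit, these laws agree up to a factor $e^{2\epsilon'}$. Hence a given client reaches an unsafe step before its exit with probability $O(\delta/(\beta\epsilon^2))$. The modified and original transcripts can therefore be coupled to agree, except with probability

$$T\beta+O\big(N\delta/(\beta\epsilon^2)\big)\le c_1.$$

**Step 3: bound the information.** Given $\theta$ and the modified history, the datasets are independent. Their densities relative to their initial laws are proportional to $\widetilde w^i$. The transcript's mutual information with the datasets, given $\theta$, is therefore $O(N\epsilon^2)$.

By the chain rule and (9), the same bound holds for the expected sum of the integrated variances of the message densities. Here each variance is taken under the speaker's posterior given $\theta$ and the history.

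**Step 4: use fresh samples.** At each step, draw $O(\Lambda)$ new datasets and accept each $z$ with probability $e^{-3\epsilon'}\widetilde w^i(z)\ge1/K$. Reply using the first accepted dataset, or use $r'$ if none is accepted. An accepted dataset has exactly the speaker's posterior law.

We can make the failure probability at most $e^{-3\Lambda}$ per step. The transcript law then changes by at most $Te^{-3\Lambda}\le e^{-\Lambda}$. Averaging over the acceptance coins cannot increase a variance. Since densities are bounded, failures add $O(T^2e^{-3\Lambda})=O(1)$ to the budget. ∎

**An enlarged transcript.** Now fix such a fresh-sample protocol in model (4), with $\Lambda=\log(Tk)$. At step $t$, independently draw $\tau_t\in[0,1/2]$ with density $\omega(\tau)\propto e^{-4\Lambda\tau}$. Generate the batch as

$$X_{t,a}=\mu+Uy_{t,a}+\Delta_{t,a}+\sqrt{1-\tau_t}\,g_{t,a},\qquad a\le h,$$

where $y_{t,a}$ and $g_{t,a}$ are standard Gaussian and $\Delta_{t,a}\sim\mathcal N(0,\tau_tI)$. The law of the batch is unchanged.

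Reveal $Z_t=(\tau_t,\Delta_t,M_t)$, and let $\mathcal F_t$ be the history through step $t$. Define

$$P_\theta(o;\tau,\Delta)=\mathbb E[q_t(o\mid D_t)\mid\theta,\tau,\Delta,\mathcal F_{t-1}],\qquad \overline P=\int P_\theta\,d\pi_{t-1}(\theta),$$

where $\pi_t$ is the posterior given $\mathcal F_t$. Both densities lie in $[1/K,K]$. They have bounded derivatives in $(\tau,\Delta)$, because Gaussian noise of variance at least $1/2$ remains hidden.

The next lemma bounds what is learned about $\theta$ through what is learned about one fresh batch.

**Lemma 5 (Information bound).** *The mutual information $\mathsf I=I(\theta;Z_{1:T})$ satisfies $\mathsf I\lesssim\Lambda^2p+\Lambda\sqrt{pB}$.*

*Proof.* Let $W$ be an extra batch of $h$ draws from $\mathcal N(\mu,UU^\top+I/2)$, independent of the protocol given $\theta$. The Gaussian maximum-entropy bound gives $I(W;\theta)\lesssim hp\log k\lesssim\Lambda^2p$. Hence the quantities $j_t=I(W;Z_t\mid\mathcal F_{t-1})$ satisfy

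$$\sum_tj_t\lesssim\Lambda^2p. \tag{10}$$

Condition on $(\mathcal F_{t-1},\tau_t,\Delta_t)$. For a message $o$, set

$$\phi_o(W)=\mathbb E_g\,q_t\big(o\mid W+\Delta_t+\sqrt{1/2-\tau_t}\,g\big),\qquad Q_W(o)=\mathbb E[P_\theta(o)\mid W].$$

Then $\mathbb E[\phi_o(W)\mid\theta]=P_\theta(o)$, and $Q_W$ is the density of $M_t$ given $W$. Consequently,

$$\operatorname{Var}P_\theta(o)=\operatorname{Cov}\big(P_\theta(o),\phi_o(W)\big)=\operatorname{Cov}\big(Q_W(o),\phi_o(W)\big).$$

Put $a_t=\mathbb E\int\operatorname{Var}P_\theta\,dr_t$. By (9), $\mathbb E\int\operatorname{Var}Q_W\,dr_t\le4Kj_t$. By Jensen's inequality and the law of total variance, $\mathbb E\int\operatorname{Var}\phi_o\,dr_t\le a_t+b_t$. Cauchy–Schwarz gives

$$a_t^2\le4Kj_t(a_t+b_t),\qquad\text{so}\qquad a_t\lesssim j_t+\sqrt{j_tb_t}.$$

By the chain rule and (9), $\mathsf I\le K\sum_ta_t$. Sum over $t$ and use (10). ∎

Define the score of the message and its public counterpart by

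$$\xi_t=\nabla_\mu\log P_\theta(M_t)=\sum_{a\le h}\nabla_{\Delta_a}\log P_\theta(M_t),\qquad v_t=\sum_{a\le h}\nabla_{\Delta_a}\log\overline P(M_t).$$

The vector $v_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\xi_t\mid\theta,\mathcal F_{t-1}]=0$.

**Lemma 6 (Scores are nearly public).** *We have*

$$\sum_t\mathbb E\|\xi_t\|_\Omega^2\lesssim\Lambda B,\qquad\sum_t\mathbb E\|\xi_t-v_t\|^2\lesssim\Lambda^2(\mathsf I+1).$$

*Proof.* Given $(\theta,\tau,\Delta)$, the records have covariance $\Omega_\tau=\Omega-\tau I\succeq\Omega/2$. If $\zeta_a$ are the standardized records, then

$$\Omega_\tau^{1/2}\nabla_\mu P_\theta(o)=\mathbb E\Big[q_t(o\mid D_t)\sum_a\zeta_a\Big].$$

By Bessel's inequality, the squared norm is at most $h$ times the conditional variance of $q_t(o\mid D_t)$. Divide by $P_\theta\ge1/K$ and integrate. This gives $\mathbb E\|\xi_t\|_\Omega^2\le2Khb_t$, which proves the first bound.

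For the second, condition on $\mathcal F_{t-1}$ and define

$$\Phi(\tau)=\mathbb E_{\theta\sim\pi_{t-1}}\,\mathbb E_{\Delta\sim\mathcal N(0,\tau I)}\,\mathrm{KL}\big(P_\theta(\cdot;\tau,\Delta)\,\big\|\,\overline P(\cdot;\tau,\Delta)\big).$$

Both densities solve the backward heat equation in $(\tau,\Delta)$. They are therefore martingales along a Brownian path $\Delta_\tau$. Itô's formula for $(x,y)\mapsto x\log(x/y)$ gives

$$\Phi'(\tau)=\tfrac12\,\mathbb E\int P_\theta\,\big\|\nabla_\Delta\log(P_\theta/\overline P)\big\|^2\,dr_t.$$

We have $0\le\Phi\le2\log K$, $\omega'=-4\Lambda\omega$ and $\omega(1/2)\lesssim1/T$. Integration by parts yields

$$\int_0^{1/2}\Phi'\omega\,d\tau\le O(1/T)+4\Lambda\int_0^{1/2}\Phi\,\omega\,d\tau.$$

The last integral has expectation $I(\theta;Z_t\mid\mathcal F_{t-1})$. Cauchy–Schwarz over the $h$ blocks of $\Delta$ gives $\mathbb E\|\xi_t-v_t\|^2\le2h\,\mathbb E\int\Phi'\omega\,d\tau$. Sum over $t$. ∎

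Define the predictable information matrices

$$F_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}],\qquad V_t=pI+\sum_{u\le t}F_u.$$

A protocol can make $V_T$ very large in a few directions, so we bound its determinant.

**Lemma 7 (Determinant bound).** *If $k\ge\Lambda^4$ and $B\lesssim pk^2/\Lambda^6$, then $\mathbb E\log\det(V_T/p)\le C_2p$ for a constant $C_2$.*

*Proof.* Lemma 5 gives $\mathsf I\lesssim pk/\Lambda^2$. Let $\overline\Omega_t=\mathbb E[\Omega\mid\mathcal F_t]$. All these matrices, and $\Omega$, have norm at most $10k$. Bayes' rule gives $\pi_t\ge K^{-2}\pi_{t-1}$, so $\overline\Omega_{t-1}\preceq K^2\overline\Omega_t$. Because $v_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\|v_t\|_{\overline\Omega_{t-1}}^2\le K^2\,\mathbb E\|v_t\|_\Omega^2\lesssim\mathbb E\|\xi_t\|_\Omega^2+k\,\mathbb E\|\xi_t-v_t\|^2.$$

By the triangle inequality, the same bound holds for $\mathbb E\|\xi_t\|_{\overline\Omega_{t-1}}^2=\mathbb E\operatorname{tr}(\overline\Omega_TF_t)$. Since $\operatorname{tr}\Omega\le10k^2$, Lemma 6 gives

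$$\mathbb E\operatorname{tr}(\overline\Omega_TV_T)\lesssim pk^2+\Lambda B+k\Lambda^2(\mathsf I+1)\lesssim pk^2. \tag{11}$$

Next we show that $\overline\Omega_T$ remains spread out. The event $\|U\|\le3\sqrt k$ has Gaussian probability at least $1/2$, so the density of $U$ is at most $2(2\pi k/p)^{-pk/2}$. Apply the maximum-entropy bound to each column of $U$ and use concavity of $\log\det$. Writing $\mathsf h$ for differential entropy, we obtain

$$\frac{pk}2\log\frac{2\pi k}p-\log2-\mathsf I\le\mathsf h(U\mid\mathcal F_T)\le\frac k2\,\mathbb E\log\det\frac{2\pi e\,\overline\Omega_T}k.$$

Thus

$$-\mathbb E\log\det\big(p\overline\Omega_T/k^2\big)\le p+2(\mathsf I+1)/k\lesssim p. \tag{12}$$

Finally, $\log\det M\le\operatorname{tr}M$ for $M\succ0$, so

$$\log\det(V_T/p)\le\operatorname{tr}(\overline\Omega_TV_T)/k^2-\log\det\big(p\overline\Omega_T/k^2\big).$$

Combine (11) and (12). ∎

### Proof of Theorem 4

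First consider the fresh-sample protocol from Lemma 4. Let $S_t=-p\mu+\sum_{u\le t}\xi_u$. The matrix $V_t$ is predictable and increasing, and $\xi_t$ is a martingale difference given $\theta$. Hence

$$\mathbb E\|S_t\|_{V_t^{-1}}^2\le\mathbb E\|S_{t-1}\|_{V_{t-1}^{-1}}^2+\mathbb E\operatorname{tr}(V_t^{-1}F_t).$$

By concavity, $\operatorname{tr}(V_t^{-1}F_t)\le\log\det V_t-\log\det V_{t-1}$. Lemma 7 therefore gives

$$\mathbb E\|S_T\|_{V_T^{-1}}^2\le(1+C_2)p.$$

The vector $S_T$ is the gradient in $\mu$ of the log joint density of $(\theta,Z_{1:T})$. Integration by parts in $\mu$ gives $\mathbb E[(\widehat u-\mu)S_T^\top\mid\mathcal F_T]=I$. There are no boundary terms, because the prior is Gaussian and the likelihood is bounded.

Let $\Pi$ project onto the eigenvectors of $V_T/p$ with eigenvalue at most $e^{2C_2}$. All eigenvalues of $V_T/p$ are at least $1$, so Lemma 7 gives $\mathbb E\operatorname{tr}\Pi\ge p/2$. By Cauchy–Schwarz,

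$$\frac p2\le\mathbb E\langle\Pi(\widehat u-\mu),S_T\rangle\le\Big(e^{2C_2}p\,\mathbb E\|\widehat u-\mu\|^2\Big)^{1/2}\big((1+C_2)p\big)^{1/2}.$$

Thus $\mathbb E\|\widehat u-\mu\|^2\ge c_2$, where $c_2>0$ does not depend on $c_1$.

Also $\mathbb E(\|\mu\|-1)^2\le2/p$, and the squared distance between unit vectors is at most $4$. Lemma 4 now gives, for the original protocol,

$$\mathbb E\big\|\widehat u-\mu/\|\mu\|\big\|^2\ge c_2/2-2/p-4(c_1+e^{-\Lambda}).$$

Take $c_1=c_2/32$ and $k_0$ large. ∎

### Proof of Theorem 3

**Step 1: a loss that reveals the mean.** For $\eta>0$, use two equally likely types of record, each with $J_z=a^\top$:

- Type 1 has $a=\eta X$, with $X$ as in (4), and loss $-\langle a,x\rangle/4$.
- Type 2 has $a\sim\mathcal N(0,\eta^2I_p)$ and loss $\sqrt{\eta^2+\langle a,x\rangle^2}-\eta$.

A client can generate each record from one sample $X$ and private coins, which preserves privacy. With $g\sim\mathcal N(0,1)$, the objective is

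$$f(x)=\frac\eta2\Big(\psi(\|x\|)-\frac{\langle\mu,x\rangle}4\Big),\qquad\psi(r)=\mathbb E\sqrt{1+r^2g^2}-1. \tag{13}$$

Suppose that $1/2\le\|\mu\|\le2$. Jensen's inequality, under the law of $g$ weighted by $g^2$, gives $\psi'(1)\ge(1+\mathbb Eg^4)^{-1/2}=1/2$. Hence $\|x^*\|\le1$.

Since $\psi(r)\le r^2/2$, we have $f(x^*)\le-\eta/256$. If $\|x\|\le1/128$, then $f(x)\ge-\eta/512$. Otherwise, compare $x$ with $\|x\|\mu/\|\mu\|$. In both cases,

$$\mathcal E(x)\gtrsim\eta\,\Big\|\frac{x}{\|x\|}-\frac{\mu}{\|\mu\|}\Big\|^2, \tag{14}$$

where $x=0$ is assigned any direction.

**Step 2: check the assumptions.** Here $\Sigma=\eta^2(I+\tfrac12UU^\top+\tfrac12\mu\mu^\top)$. Its first $k+1$ eigenvalues are at most $8k\eta^2$, and the rest equal $\eta^2$. Assumption 2 therefore holds with

$$p=\lfloor k^{1+1/(2s)}\rfloor,\qquad\eta=2^{-s-2}k^{-s-1/2}.$$

Note that $k\le p\le k^2$. Each projection $\langle a,v\rangle$ is an equal mixture of two Gaussians, each with second moment at most $2v^\top\Sigma v$. The $L^q$ norm of a Gaussian is at most $\sqrt q$ times its $L^2$ norm, which gives Assumption 3.

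**Step 3: apply Theorem 4.** Take the least $k$ that satisfies its hypotheses. Since $pk^2\asymp k^{(6s+1)/(2s)}$,

$$k\lesssim m^{4s/(6s+1)}\log^C(2NT).$$

The event $\|\mu\|\notin[1/2,2]$ has probability $O(1/p)$, which is negligible after enlarging $k_0$. By (14), some admissible $\theta$ has

$$\mathbb E\,\mathcal E(\widehat x)\gtrsim\eta\gtrsim m^{-s(4s+2)/(6s+1)}\big/\log^{C}(2NT).$$

**Step 4: the exponent $1$.** Take $d=1$, $J_z=1$ and loss $|x-y|$, where $y\in\{\pm1\}$ has mean $\beta$ or $-\beta$ with equal prior probability. An output of the wrong sign has excess risk at least $\beta$.

Apply Lemma 4 with $c_1=1/8$ and $\Lambda=\log(8T)$, and put $\beta=c/(m\sqrt\Lambda)$. The two laws of a batch have $\chi^2$ divergence $O(h\beta^2)$. By (9), Cauchy–Schwarz and the chain rule, the fresh-sample transcripts have KL divergence $O(h\beta^2B)=O(c^2)$. For small $c$, the original transcripts are within total variation $3/4$. Under one of the two laws, the sign is therefore wrong with probability at least $1/8$.

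Steps 3 and 4 together prove the theorem. ∎

### Proof of Proposition 2

Set $p=\lceil(16m^2)^{1/(2s+1)}\rceil$ and $\eta=(p+1)^{-s}$, and draw $\mu$ uniformly from $\{\pm p^{-1/2}\}^p$. Work in $\mathbb R^{1+p}$ with the two losses above. Type 1 now has $a=(\zeta/2,\eta\mu)$, where $\zeta$ is a random sign. Type 2 has $a=(0,\eta g)$ with $g\sim\mathcal N(0,I_p)$.

The objective is (13) in the last $p$ coordinates, and $\Sigma=\operatorname{diag}\big(1/8,\ \eta^2(I+\mu\mu^\top)/2\big)$. A projection of a type 1 feature is bounded by $\sqrt2$ times its $L^2$ norm. Assumptions 1–3 follow as before.

A type 1 gradient has norm at least $1/8$, and this norm does not depend on $\mu$. Clipping multiplies it by a factor at most $8C$. Flip one sign of $\mu$, keeping the types and all $\zeta,g$ fixed. The mean of each query changes by at most $4C\eta/\sqrt p$. The two transcripts therefore have KL divergence at most

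$$\frac{8Qb^2\eta^2}{\sigma^2p}\le\frac12.$$

By Pinsker's inequality, each sign of $\mu$ is misestimated with probability at least $1/4$. The direction of the last $p$ coordinates of $\widehat x$ thus has expected squared error at least $1/4$. Now (14) gives excess risk $\gtrsim\eta\gtrsim m^{-2s/(2s+1)}$. ∎

### Scope and Interpretation

**Records per client.** The upper bound holds for all $n$. The constants in Theorems 3 and 4 depend on $n$, so we do not determine the optimal rate when $n$ grows with $N$.

**Convexity and tails.** The results concern convex objectives of the form (2), including linearized networks. They do not cover non-convex training. Assumption 3 is used for accuracy only, and privacy holds on every input.

**Communication.** Algorithm 1 uses $O(m^2)$ rounds and knows $s$ and $\kappa$. We have not optimized its communication cost or its logarithmic factors.
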